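# Coupling Noise Is Order-Optimal for Spectral Filters: The Minimax Cost of Party-Level Privacy in Linear Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—**In vertical federated learning, $P$ parties hold different features of the same $m$ samples. Faes and Amir Haeri protect each party by perturbing only the summed score. Their upper and lower bounds differ by $m\log(1/\delta)$ times the number of releases. We determine the optimal error, up to constants, for linear methods that output $f(A)y$. Here $f$ is any fixed bounded filter, $y$ is a public unit response, and $A$ is a sum of local kernels of norm at most one. Let $\tau=\sqrt{m\log(1/\delta)}/\varepsilon$. Assume that $m$ is large, $\varepsilon\le1$, $e^{-c_0m}\le\delta\le(\varepsilon/m)^2$ and $P\le m\tau/4$. With no limit on the feature dimension, the minimax error is of the order of the *operator modulus of continuity* of $f$ at scale $\tau$. The lower bound holds for every mechanism, including a trusted curator (Thm. 1). A recurrence that releases one noisy summed score per round attains it, with no factor for the number of rounds (Thm. 2). Independence of the feature count $d$ and of $P$ can fail even for a Lipschitz filter. Soft-thresholding the spectrum at $\theta\ge16\tau$ has minimax error of order $\tau\min\{\log 2d,\log\log(\theta/\tau)\}$ when $4\theta\lceil m/d\rceil\le P\le\tau e^{m/4}$ (Thm. 3).

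**Index Terms—**Differential privacy, vertical federated learning, minimax lower bounds, spectral filters, Krylov methods, Schur multipliers.

## I. INTRODUCTION

Parties that hold different features of one cohort can fit a joint model by repeatedly summing their local scores. Private Coupled Descent [1] adds Gaussian noise to this sum. With scores clipped to norm $c$, and $R$ blocks of $T$ rounds, each released score has squared error of order $mc^2RT\log(1/\delta)/\varepsilon^2$. Neither the feature dimension nor the party count appears. Under the same clip, the lower bound in [1] is of order $c^2/\varepsilon^2$.

This leaves three questions. Which of the unmatched factors are necessary? Could a trusted curator, or an encrypted computation that emulates one, be more accurate at the same privacy level? How far does independence of the dimension and the party count extend?

We answer them for linear spectral methods. If party $p$ holds the feature matrix $X_p$, such a method returns $f(A)y$, where $A=\sum_pX_pX_p^\top$. Examples are ridge regression, principal component regression at a fixed cutoff, and gradient methods with fixed steps [2]. The last is the linear case of the iteration in [1], with no penalty and a fixed output gain. We do not treat the sparse multilinear case.

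*a) Contributions.* Let $\|X_p\|\le1$, $\|y\|=1$ and $\tau=\sqrt{m\log(1/\delta)}/\varepsilon$, with $(m,\varepsilon,\delta)$ as in Assumption 1. Let $\Omega(\tau)$ be the supremum of $\|f(A)-f(A')\|$ over symmetric matrices with spectra in $[0,P]$ and $\|A-A'\|\le\tau$.

1. **A lower bound for each filter** (Thm. 1). If $P\le m\tau/4$ and the feature dimension is unrestricted, every private mechanism has worst-case error at least a constant times $\Omega(\tau)$.
2. **A matching coupling-noise protocol** (Thm. 2). In the same range, at most $\lceil P/\tau\rceil$ noisy summed scores give error $O(\Omega(\tau))$. A curator therefore gains at most a constant factor. For a fixed polynomial shape and $\tau/P\to0$, the overhead of iterating, relative to one Gaussian release, tends to one (Prop. 1).
3. **A limit to dimension-free privacy** (Thm. 3). For spectral soft-thresholding, with enough parties, the optimal error grows like $\log d$ until it saturates. With unrestricted features and $\theta=P/4$, it is of order $\tau\log\log(P/\tau)$ for $64\tau\le P\le\tau e^{m/4}$.

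The upper bound is not immediate even for a curator. Calibrating noise to the sensitivity bound $\Omega(1)$ gives error $\tau\,\Omega(1)$. For $f(x)=\sqrt x$ this is $\tau$, whereas $\Omega(\tau)\le\sqrt\tau$.

## II. RELATED WORK

*a) Private vertical learning and iteration.* We take the party-level adjacency and the placement of the noise from [1], the closest earlier work. Auddy, Cai and Chakraborty [3] give minimax rates for two-server regression under record-level privacy, which protects one sample rather than one party. The noisy power method [4] also perturbs matrix–vector products, and pays for composition over its iterations. Perturbing the whole kernel [5] avoids composition, but under our adjacency it multiplies the noise variance by $\min\{d,m\}$.

For convex losses, noisy gradient methods attain optimal worst-case rates over whole classes of losses [6]. Our bounds match for each filter separately, without convexity or continuity. Such a match is specific to the task: for private selection, Gaussian aggregation has lower bounds of its own [7]. Table I summarizes the comparison.

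**TABLE I. Noise placement and overhead**

| | noise on | extra factor in the variance | lower bound matches in |
|---|---|---|---|
| Kernel perturbation, after [5] | kernel | $\min\{d,m\}$ | — |
| Private Coupled Descent [1] | summed score | $RT$ | $c,\varepsilon$ |
| This work (linear filters) | summed score | none | $f,m,P,\varepsilon,\delta$ |

*b) Functions of perturbed matrices.* Aleksandrov and Peller [8], [9] developed the theory of $\Omega$ and its relation to Schur multipliers. Lemma 2 is a finite-grid version of that relation. The double logarithm for $|x|$ is their discovery [8], and the Schatten-norm estimate behind our $\log d$ upper bound is from [10]. We show that these perturbation effects are costs that every private mechanism must pay.

*c) Techniques.* Moduli of continuity describe minimax rates in classical estimation [11], and factorization norms describe the private error of linear queries [12]. Lemma 3 is a known type of fingerprinting bound [13]–[15], which already settles the case $f(x)=x$. Choosing the realization of a filter to minimize injected noise goes back to Mullis and Roberts [16]. Our stopping rule is a privacy filter in the sense of [17]. The new steps are the embedding in Lemma 4 and the recurrence designed in Lemmas 6 and 7.

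## III. SETUP

*a) Coupled model.* Party $p$ holds $X_p\in\mathbb R^{m\times d_p}$ with operator norm $\|X_p\|\le1$. Put $A_p=X_pX_p^\top$ and $A=\sum_{p=1}^PA_p$, so $0\preceq A\preceq PI$. The unit vector $y\in\mathbb R^m$ and the bounded function $f:[0,P]\to\mathbb R$ are public.

**Definition 1** (Minimax error). Datasets are adjacent if they differ in one party's matrix. A mechanism is $(\varepsilon,\delta)$-DP if its output laws $\mu,\mu'$ on adjacent datasets satisfy $\mu(\cdot)\le e^\varepsilon\mu'(\cdot)+\delta$. Set
$$\mathcal E_d(f)=\inf_{\hat y}\ \sup_{X_1,\dots,X_P:\ d_p\le d}\big(\mathbb E\|\hat y-f(A)y\|^2\big)^{1/2},$$
where $\hat y$ ranges over all $(\varepsilon,\delta)$-DP mechanisms. Write $\mathcal E(f)$ when the $d_p$ are unrestricted.

Throughout, $L=\log(1/\delta)$ and $\tau=\sqrt{mL}/\varepsilon$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, which we do not optimize.

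**Assumption 1.** $m\ge m_0$, $0<\varepsilon\le1$ and $e^{-c_0m}\le\delta\le(\varepsilon/m)^2$. Here $c_0>0$ is a sufficiently small absolute constant and $m_0$ is a sufficiently large one.

*b) Moduli.* For $x,x'\in[0,P]$, and symmetric $B,B'$ of any size with spectra in $[0,P]$, let
$$\omega(h)=\sup_{|x-x'|\le h}|f(x)-f(x')|,\qquad \Omega(h)=\sup_{\|B-B'\|\le h}\|f(B)-f(B')\|.$$
The symbol $\Omega$ always denotes this modulus. We have $\omega(h)\le\Omega(h)\le\omega(P)$. Subdividing a segment gives $\omega(\lambda h)\le\lceil\lambda\rceil\omega(h)$, and likewise for $\Omega$.

*c) Preliminaries.* For a matrix $K$, let $\gamma_2(K)$ be the minimum of $\max_i\|a_i\|\max_j\|b_j\|$ over factorizations $K_{ij}=\langle a_i,b_j\rangle$. This norm is submultiplicative under the entrywise product $\circ$ and does not increase on submatrices. It lies between the largest absolute entry and the largest Euclidean row norm. For square $K$ it is the Schur multiplier norm [18]:
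$$\gamma_2(K)=\max_{O\text{ orthogonal}}\|K\circ O\|.\tag{1}$$
If $(Q_i)$ and $(\Pi_j)$ are each families of mutually orthogonal projections, then
$$\Big\|\sum_{i,j}K_{ij}Q_iZ\Pi_j\Big\|\le\gamma_2(K)\|Z\|.\tag{2}$$
Indeed, the bilinear form at $(u,v)$ is $\sum_l\langle\sum_ia_{il}Q_iu,\,Z\sum_jb_{jl}\Pi_jv\rangle$, and Cauchy–Schwarz applies.

For $h\le P/2$ let $G_h=h\mathbb Z\cap[0,P-h]$. This grid has $\lfloor P/h\rfloor$ points and comes within $2h$ of every point of $[0,P]$. For $S=\{x_1,\dots,x_n\}\subseteq G_h$, define
$$\Phi_{ij}=\frac{f(x_i)-f(x_j)}{x_i-x_j}\ \ (i\ne j),\qquad\Phi_{ii}=0,\qquad\gamma(S)=\gamma_2(\Phi).$$
For spectral decompositions $B=\sum x_iQ_i$ and $B'=\sum x_j\Pi_j$, we have $Q_i(B-B')\Pi_j=(x_i-x_j)Q_i\Pi_j$. Therefore
$$f(B)-f(B')=\sum_{i,j}\Phi_{ij}Q_i(B-B')\Pi_j,\qquad\|f(B)-f(B')\|\le\gamma(S)\|B-B'\|.\tag{3}$$

## IV. A LOWER BOUND FOR EVERY MECHANISM

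We first show that, near a matrix with spectrum on the grid, an arbitrary filter responds almost linearly to a perturbation.

**Lemma 1** (Linearization). *Let $A_0=\sum x_i\Pi_i$ have spectrum in $S\subseteq G_h$, and put $\mathcal D(Z)=\sum\Phi_{ij}\Pi_iZ\Pi_j$. If $0\preceq E\preceq sI$ and $s\le h$, then*
$$\|f(A_0+E)-f(A_0)-\mathcal D(E)\|\le\omega(s)+16\gamma(S)s^2/h.$$

*Proof.* Write $\gamma=\gamma(S)$. By Weyl's inequality, each eigenvalue of $A_0+E$ is within $s$ of $S$. Round the eigenvalues to nearest points of $S$ to obtain $B=\sum x_iQ_i$. Then $\|f(A_0+E)-f(B)\|\le\omega(s)$. The remainder $N=A_0+E-B$ has norm at most $s$ and commutes with each $Q_i$. Also $\|B-A_0\|\le2s$.

Put $Y=f(B)-f(A_0)$, $W=\sum_iQ_i\Pi_i$ and
$$U=I-W=\sum_{i\ne j}\frac{Q_i(B-A_0)\Pi_j}{x_i-x_j}.$$
The coefficient matrix in this sum has row norms at most $\pi/(\sqrt3h)<2/h$. By (2) and (3),
$$\|U\|\le4s/h,\qquad\|W\|\le1,\qquad\|Y\|\le2\gamma s.$$
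Since $BW=WA_0$ and $f(B)W=Wf(A_0)$,
$$YW=Wf(A_0)-f(A_0)W=\mathcal D(WA_0-A_0W)=\mathcal D((E-N)W).$$
The matrix $W^\top NW=\sum_i\Pi_iQ_iN\Pi_i$ is block diagonal, so $\mathcal D$ annihilates it. Hence
$$Y-\mathcal D(E)=YU-\mathcal D(EU)-\mathcal D(U^\top NW).$$
The three terms have norms at most $8$, $4$ and $4$ times $\gamma s^2/h$. $\square$

**Lemma 2** (The modulus on a grid; cf. [8]). *For $h\le P/2$, $\ \Omega(h)\asymp\omega(h)+h\gamma(G_h)$.*

*Proof.* Write $\gamma=\gamma(G_h)$. Rounding two matrices at distance at most $h$ to the grid and applying (3) gives $\Omega(h)\le2\omega(2h)+5h\gamma$.

Conversely, let $O$ attain (1) for $\Phi$. Take $s=h/64$ and
$$A_0=\operatorname{diag}(x_i)\oplus\operatorname{diag}(x_i),\qquad E=\frac s2\begin{pmatrix}I&O\\O^\top&I\end{pmatrix}.$$
Then $\|\mathcal D(E)\|=s\gamma/2$, and Lemma 1 gives $\Omega(h)\ge h\gamma/256-\omega(h)$. Finally $\omega\le\Omega$. $\square$

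Privacy enters through the next lemma, which is proved in the Appendix.

**Lemma 3** (Fingerprinting). *Under Assumption 1, let $m/4\le D\le m$ and $1\le k\le c_0\tau$. Let $M$ map $k$ rows in $\{\pm1\}^D$ to $\mathbb R^D$, and be $(\varepsilon,\delta)$-DP with respect to one row. Then on some input*
$$\mathbb E\sum_{l:\ \text{column }l\text{ is constant}}(M_l-z_l)^2\ge D/36,$$
*where $z_l$ is the common value in column $l$.*

We now hide these rows in the parties' features. Each grid point receives an eigenspace whose dimension is proportional to the squared amplification of the filter there. Every hidden column is then amplified by at least the same amount.

**Lemma 4** (Embedding). *Under Assumption 1, let $P\ge2\tau$, $S\subseteq G_\tau$, $n=|S|\le m/4$ and $k=\lfloor c_0\tau\rfloor$. There is an $m\times m$ matrix $A_0$ with spectrum in $S$ and the following property. Fix $P-k$ parties whose kernels sum to $A_0$, and let the others hold at most $n$ orthonormal features each. On these datasets, every $(\varepsilon,\delta)$-DP mechanism has worst-case root-mean-square error at least*
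$$k\gamma(S)/34-\omega(\tau).$$

*Proof.* We may assume $\gamma=\gamma(S)>0$. By (1), there are an orthogonal $O$ and a unit vector $b$ such that $\xi=(\Phi\circ O)b$ has norm $\gamma$. Put
$$m_i=\lfloor m\xi_i^2/(2\gamma^2)\rfloor,\qquad D=\sum_im_i\in[m/4,m/2].$$
Choose orthonormal $u_1,\dots,u_n$ with $y=\sum b_ju_j$, and set $o_i=\sum_jO_{ij}u_j$. In their orthogonal complement choose mutually orthogonal spaces $V_i$ of dimensions $m_i$, with fixed orthonormal bases. Let $A_0$ act as $x_i$ on $u_i$ and on $V_i$, and as $x_1$ on the remaining directions.

Split each row $z^{(p)}\in\{\pm1\}^D$ into blocks of lengths $m_i$. For $m_i\ge1$, divide block $i$ by $\sqrt{m_i}$ and regard it as a unit vector $z_i^{(p)}\in V_i$. Give party $p\le k$ the orthonormal features $(z_i^{(p)}+o_i)/\sqrt2$. The sum $E$ of these $k$ kernels satisfies $0\preceq E\preceq kI$.

The vector $f(A_0)y$ has no component in $V_i$. The component of $\mathcal D(E)y$ there is
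$$\sum_j\Phi_{ij}b_j\cdot\frac{O_{ij}}2\sum_pz_i^{(p)}=\frac{\xi_i}2\sum_pz_i^{(p)}.$$
Multiplying its coordinates by $2\sqrt{m_i}/(k\xi_i)$ gives the column means of the rows. This multiplier has absolute value at most $\sqrt{2m}/(k\gamma)$.

Apply the same decoding to the output of a mechanism with error $\mathcal E$. Lemmas 1 and 3 give
$$\frac{\sqrt m}{12}\le\frac{\sqrt D}6\le\frac{\sqrt{2m}}{k\gamma}\Big(\mathcal E+\omega(\tau)+\frac{16\gamma k^2}\tau\Big).$$
The claim follows because $12\sqrt2<17$ and $16c_0\le1/34$. $\square$

**Theorem 1** (Lower bound). *Under Assumption 1, if $P\le m\tau/4$, then $\mathcal E(f)\gtrsim\Omega(\tau)$ for every bounded $f$.*

*Proof.* *(i) The scalar modulus.* Let $k=\min\{P,\lfloor c_0\tau\rfloor\}$. Take $x<x'$ in $[0,P]$ with $b=(x'-x)/k\le1$ and $f(x)\ne f(x')$. Use a basis in which $y=\mathbf 1/\sqrt m$. For rows $z^{(p)}\in\{\pm1\}^m$, set
$$A_p=aI+b\operatorname{diag}\big((\mathbf 1+z^{(p)})/2\big)\ \ (p\le k),\qquad A_p=a'I\ \ (p>k).$$
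Here $a\in[0,1-b]$ and $a'\in[0,1]$ satisfy $ka+(P-k)a'=x$. They exist because $x\le P-kb$.

On a constant column $l$, the value $\sqrt m\,(f(A)y)_l$ is $f(x')$ or $f(x)$, according to the sign of the column. Apply Lemma 3 to
$$M_l=\frac{2\sqrt m\,\hat y_l-f(x)-f(x')}{f(x')-f(x)}.$$
This gives $\mathcal E(f)\ge|f(x')-f(x)|/12$. Hence $\mathcal E(f)\ge\omega(k)/12\gtrsim\omega(\tau)$. If $P<2\tau$ we are done, since then $\Omega(\tau)\le2\omega(\tau)$.

*(ii) The matrix term.* Otherwise use Lemma 4 with $S=G_\tau$, which has at most $m/4$ points. Each fixed party holds the kernel $A_0/(P-k)\preceq I$. Together with (i), this gives $\mathcal E(f)\gtrsim\omega(\tau)+\tau\gamma(G_\tau)$. Apply Lemma 2. $\square$

## V. THE PRIVATE COUPLED RECURRENCE

Many recurrences compute the same polynomial of $A$, but they spend privacy and propagate noise differently. We index them by an inner product on polynomials and then choose that inner product.

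In this section we need only $0<\varepsilon\le1$ and $\delta\le1/e$. Let $\sigma_1$ solve
$$\frac1{2\sigma_1^2}+\frac{\sqrt{2L}}{\sigma_1}=\varepsilon.$$
This is a standard noise level for one Gaussian release of unit sensitivity. It satisfies $2\tau^2\le m\sigma_1^2\le4\tau^2$.

Let $\mathcal P_T$ be the polynomials in $t$ of degree at most $T$. Fix an inner product on $\mathcal P_{T-1}$ and an orthonormal basis $q_0,\dots,q_{T-1}$ with $\deg q_r=r$. The protocol defines a linear map $\Lambda:\mathcal P_T\to\mathbb R^m$ on the basis $1,tq_0,\dots,tq_{T-1}$. Since $q_r$ lies in the span of $1,tq_0,\dots,tq_{r-1}$, the vector $\Lambda(q_r)$ is public before round $r$.

> **Algorithm 1: Private coupled recurrence**
>
> **Input:** basis $(q_r)$; polynomial $g\in\mathcal P_T$; cap $\beta$; noise level $\sigma=\beta\sigma_1$.
>
> 1. Set $\Lambda(1)=y$.
> 2. For $r=0,\dots,T-1$:
>    - Put $v_r=\Lambda(q_r)$. If $\sum_{j\le r}\|v_j\|^2>\beta^2$, stop and output $f(0)y$.
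>    - Party $p$ forms the weights $X_p^\top v_r$ and the score $A_pv_r$.
>    - The aggregator broadcasts $\Lambda(tq_r):=\sum_pA_pv_r+n_r$, with fresh $n_r\sim\mathcal N(0,\sigma^2I_m)$.
> 3. Output $\hat y=\Lambda(g)$.

**Lemma 5** (Privacy). *The sequence of broadcasts is $(\varepsilon,\delta)$-DP, for every $T$.*

*Proof.* Adjacent datasets give $H=A-A'$ with $\|H\|\le1$, since $H$ is a difference of two matrices between $0$ and $I$. The log-likelihood ratio of the transcript is
$$\sum_r\frac{\langle n_r,Hv_r\rangle}{\sigma^2}+\sum_r\frac{\|Hv_r\|^2}{2\sigma^2},$$
summed over the executed rounds. Each $v_r$ is determined by earlier broadcasts, and $\sum\|Hv_r\|^2\le\beta^2$ surely. The first sum is therefore sub-Gaussian with variance proxy $1/\sigma_1^2$. It exceeds $\sqrt{2L}/\sigma_1$ with probability at most $\delta$. The second sum is at most $1/(2\sigma_1^2)$. $\square$

For a polynomial $u$, write $(\Delta_xu)(t)=\dfrac{u(t)-u(x)}{t-x}$.

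**Lemma 6** (Exact noise propagation). *If the cap is ignored, then for every $u\in\mathcal P_T$,*
$$\Lambda(u)=u(A)y+\sum_rc_r(A)n_r,\qquad c_r(x)=\langle\Delta_xu,q_r\rangle.$$
*The noise in $\Lambda(u)$ along a unit eigenvector of $A$ with eigenvalue $x$ thus has variance $\sigma^2\|\Delta_xu\|^2$.*

*Proof.* Call the right side $\Psi(u)$. It is linear in $u$, and $\Psi(1)=y$. The identity $\Delta_x(tq_r)=q_r+x\Delta_xq_r$ gives $\Psi(tq_r)=A\Psi(q_r)+n_r$. These relations also define $\Lambda$. The variance formula is Parseval's identity. $\square$

The inner product must keep three things small: the output noise, the noiseless queries, and the noise fed back into later queries. These are (ii), (iii) and (iv) below.

**Lemma 7** (Design). *Let $h\le P/2$, $T=\lceil P/h\rceil$ and $\gamma=\gamma(G_h)$. There are an inner product on $\mathcal P_{T-1}$ and a polynomial $g\in\mathcal P_{T-1}$ such that, for all $x\in[0,P]$:*

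*(i) $|g(x)-f(x)|\lesssim\omega(h)+h\gamma$;*

*(ii) $\|\Delta_xg\|\lesssim\gamma$;*

*(iii) $\sum_rq_r(x)^2\le3$;*

*(iv) $\sum_r\|\Delta_xq_r\|^2\lesssim h^{-2}$.*

*Proof.* We work on $J=[-2P,2P]$, so that $[0,P]$ is far from the endpoints. By the reflection argument in the Appendix, the values of $f$ on $G_h$ extend to values $f_j$ at all points $x_j\in h\mathbb Z\cap J$, with
$$f_i-f_j=(x_i-x_j)\langle a_i,b_j\rangle,\qquad\|a_i\|\lesssim\gamma,\quad\|b_j\|\le1.\tag{4}$$

*Smoothing.* The Jackson kernel $\mathcal J$ is an even, nonnegative trigonometric polynomial of degree below $T$, with $\int_{-\pi}^\pi\mathcal J=1$ and $\int_{-\pi}^\pi|v|\mathcal J(v)\,dv\lesssim1/T$ [19]. Partition $J$ into cells $J_j$ by nearest grid point, and put
$$\varphi_j(2P\cos\alpha)=\int_{-\pi}^\pi\mathbf 1_{J_j}\big(2P\cos(\alpha-v)\big)\mathcal J(v)\,dv.$$
Then $\varphi_j\in\mathcal P_{T-1}$, and on $J$,
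$$\varphi_j\ge0,\qquad\sum_j\varphi_j=1,\qquad\sum_j\varphi_j(t)|x_j-t|\lesssim h.\tag{5}$$
Define $g=\sum f_j\varphi_j$, $a=\sum a_j\varphi_j$ and $b=\sum b_j\varphi_j$. Given $x\in[0,P]$, choose $x_i\in G_h$ within $2h$ of $x$. By (4) and (5), $|g(x)-f_i|\lesssim h\gamma$, while $|f_i-f(x)|\le\omega(2h)$. This proves (i).

*An auxiliary norm.* Let $\nu$ be the arcsine probability measure on $J$, and put $\|q\|_*^2=T\int\|q(t)\|^2\,d\nu(t)$. Expanding in Chebyshev polynomials gives $|q(t)|\le\sqrt2\|q\|_*$ for $q\in\mathcal P_{T-1}$ and $t\in J$.

Suppose $u$ is a scalar or vector polynomial of degree at most $T$, with $\|u(t)\|\le1$ on $J$. We claim that
$$\|\Delta_xu\|_*\lesssim1/h\qquad(x\in[0,P]).\tag{6}$$
For $|t|\le3P/2$, Bernstein's inequality [19] gives $\|u'(t)\|\le T/\sqrt{4P^2-t^2}\le2/h$. On this interval $\|\Delta_xu(t)\|^2\le4\min\{h^{-2},(t-x)^{-2}\}$, and $\nu$ has density at most $1/P$. On the rest of $J$ we have $\|\Delta_xu(t)\|^2\le16/P^2$. Hence $\|\Delta_xu\|_*^2\le16T\big(1/(hP)+1/P^2\big)\lesssim h^{-2}$, which is (6).

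*The inner product.* For $q\in\mathcal P_{T-1}$ define
$$\|q\|^2=\min_w\big\{\|w\|^2+\|q-\langle w,b(\cdot)\rangle\|_*^2\big\}.\tag{7}$$
This is a quadratic form in $q$, and $\|q\|\le\|q\|_*$. Since $\|b(t)\|\le1$ on $J$, Cauchy–Schwarz gives $|q(t)|\le\sqrt3\|q\|$ there. In particular the form is positive definite. The squared norm of evaluation at $t$ is $\sum_rq_r(t)^2$, so (iii) holds on all of $J$. Applying (6) to the vector polynomial $(q_r)_r/\sqrt3$ proves (iv).

For (ii), fix $x\in[0,P]$ and put $\rho(t)=g(t)-g(x)-(t-x)\langle a(x),b(t)\rangle$. By (4),
$$\rho(t)=\sum_{i,j}\varphi_i(x)\varphi_j(t)\big[(x_j-t)-(x_i-x)\big]\langle a_i,b_j\rangle.$$
So $|\rho|\lesssim h\gamma$ on $J$ by (5), and $\|\Delta_x\rho\|_*\lesssim\gamma$ by (6). Since $\rho(x)=0$, we have $\Delta_xg=\langle a(x),b(\cdot)\rangle+\Delta_x\rho$. Taking $w=a(x)$ in (7) proves (ii). $\square$

**Theorem 2** (Upper bound). *Let $0<\varepsilon\le1$, $0<\delta\le1/e$ and $P\le\tau e^{m/4}$. For every bounded $f$ there is a data-independent choice of inputs to Algorithm 1, with at most $\lceil P/\tau\rceil$ rounds, such that for every feature dimension and every dataset*
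$$\big(\mathbb E\|\hat y-f(A)y\|^2\big)^{1/2}\lesssim\Omega(\tau).$$

*Proof.* Put $h=C_1\tau$ for a large absolute constant $C_1$. If $P<2h$, output $f(0)y$ with no rounds; the error is at most $\omega(P)\lesssim\Omega(\tau)$. Otherwise use Lemma 7 and $\beta=4$, so that $m\sigma^2\le64\tau^2$. Couple the protocol to an uncapped run with the same noise.

By Lemmas 6, 7 and 2, the uncapped run has mean squared error at most
$$\sup_{[0,P]}|g-f|^2+m\sigma^2\sup_{x\in[0,P]}\|\Delta_xg\|^2\lesssim\big(\omega(h)+h\gamma(G_h)\big)^2\lesssim\Omega(\tau)^2.$$

It remains to control the cap. The stacked queries of the uncapped run are $(q_r(A)y)_r+\zeta$, where $\zeta$ is a centered Gaussian vector. The first term has norm at most $\sqrt3$ by (iii).

In an eigenbasis of $A$, the vector $\zeta$ splits into $m$ independent blocks. The block for eigenvalue $x$ has total variance $\sigma^2\sum_r\|\Delta_xq_r\|^2$. By (iv), this is at most $1/m$ once $C_1$ is large. Thus $\mathbb E\|\zeta\|^2\le1$ and $\|\operatorname{Cov}\zeta\|\le1/m$, and Gaussian concentration gives $\Pr[\|\zeta\|>2]\le e^{-m/2}$.

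Since $\sqrt3+2<4$, the protocol stops early with probability at most $e^{-m/2}$. Its error is then at most $\omega(P)\le2e^{m/4}\omega(\tau)$. This adds at most $4\omega(\tau)^2$ to the mean squared error. $\square$

**Corollary 1** (Minimax error). *Under Assumption 1 and $P\le m\tau/4$, every bounded filter satisfies*
$$\mathcal E(f)\asymp\Omega\big(\sqrt{m\log(1/\delta)}/\varepsilon\big),$$
*and Algorithm 1 attains this order.*

*Proof.* Combine Theorems 1 and 2 with Lemma 5. $\square$

For a fixed polynomial shape, even the constant overhead of iteration disappears.

**Proposition 1** (No asymptotic cost of composition). *Fix a polynomial $F$ of degree $T\ge1$. Let $\ell$ be its operator Lipschitz constant on $[0,1]$, and let $f(x)=F(x/P)$. As $\tau/P\to0$, a $T$-round instance of Algorithm 1 satisfies, uniformly over datasets,*
$$\mathbb E\|\hat y-f(A)y\|^2\le(1+o(1))\,m\sigma_1^2(\ell/P)^2.$$

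The leading term is the error of a curator who computes $f(A)y$ exactly and perturbs it once, at sensitivity $\ell/P$ with the same calibration.

*Proof.* The operator Lipschitz constant equals the Schur multiplier norm of the divided difference [9]. Thus $\Delta_xF(t)=\langle a(x),b(t)\rangle$ on $[0,1]^2$, for Hilbert-space vectors with $\|a(x)\|\le\ell$ and $\|b(t)\|\le1$. The coefficients of $1,x,\dots,x^{T-1}$ in $\Delta_xF$ have degrees $T-1,\dots,0$, so the polynomials $\Delta_xF$ span $\mathcal P_{T-1}$. Hence
$$\|q\|=\min\{\|w\|:q=\langle w,b(\cdot)\rangle\text{ on }[0,1]\}$$
is a Hilbert norm on $\mathcal P_{T-1}$. It satisfies $\sum_rq_r(x)^2\le1$ and $\|\Delta_xF\|\le\ell$ on $[0,1]$.

Rescale to $[0,P]$, and take $g=f$ and $\beta=1+(\tau/P)^{1/4}$. By Lemma 6, the uncapped mean squared error is at most $\beta^2m\sigma_1^2\ell^2/P^2$. The noiseless queries have stacked norm at most $1$, and their noise satisfies $\mathbb E\|\zeta\|^4\le3(\mathbb E\|\zeta\|^2)^2=O_F((\tau/P)^4)$. By Markov's inequality the protocol stops early with probability $O_F((\tau/P)^3)$. Its error is then $O_F(1)$, so this event contributes $o((\tau/P)^2)$. $\square$

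## VI. INSTANTIATION AND DISCUSSION

*a) Standard filters.* Table II evaluates Corollary 1 for $\tau\le P\le m\tau/4$. Each lower estimate follows from $\Omega\ge\omega$. The upper estimates follow from $\Omega\le\omega(P)$, the resolvent identity for ridge regression, and a telescoping sum for gradient descent.

**TABLE II. Minimax errors, up to absolute constants**

| method | $f(x)$ | $\mathcal E(f)$ |
|---|---|---|
| one summed score | $x$ | $\tau$ |
| ridge regression, $\theta>0$ | $x/(x+\theta)$ | $\min\{1,\tau/\theta\}$ |
| $K$ gradient steps | $1-(1-x/P)^K$ | $\min\{1,K\tau/P\}$ |
| hard cutoff, $0\le\theta<P$ | $\mathbf 1\{x>\theta\}$ | $1$ |

*b) Comparison with Private Coupled Descent.* Run $R$ blocks of $T\le P$ gradient steps of size $1/P$, and subtract each block's fit from the residual. The total fit is the gradient filter with $K=RT$. Within a block, a party's score has norm at most $c=T/P$, and this order is attained when $A=A_1=yy^\top$.

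The calibration of [1] puts noise of energy $\asymp RTc^2\tau^2$ on each released score, and so $\asymp R^2Tc^2\tau^2$ on the $R$ final scores together. By Table II, the optimal squared error is $\asymp\min\{1,R^2c^2\tau^2\}$. In this linear case the factor $T$ can be removed. The dependence on $R$, $m$ and $\log(1/\delta)$ is necessary until the error saturates.

### A. Thresholding: the cost grows with the dimension

Let $\operatorname{soft}_\theta(x)=(x-\theta)_+$. This is the nonlinear part of regression with eigenvalues floored at $\theta$, whose filter is $\min\{x/\theta,1\}=(x-\operatorname{soft}_\theta(x))/\theta$. It is $1$-Lipschitz, so scalar sensitivity would suggest error $O(\tau)$.

**Theorem 3** (Soft-thresholding). *Under Assumption 1, let $d\ge1$, $\theta\ge16\tau$ and $4\theta\lceil m/d\rceil\le P\le\tau e^{m/4}$. Then*
$$\mathcal E_d(\operatorname{soft}_\theta)\asymp\tau\,\min\{\log2d,\ \log\log(\theta/\tau)\}.$$

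*Proof.* Let $k=\lfloor c_0\tau\rfloor$, $\theta_0=\tau\lfloor\theta/\tau\rfloor$ and $f_0=\operatorname{soft}_{\theta_0}$. The filters $f_0$ and $\operatorname{soft}_\theta$ differ uniformly by at most $\tau$.

*(i) Lower bound.* Any $0\preceq A_0\preceq2\theta I$ is a sum of $\lceil2\theta\rceil\lceil m/d\rceil\le P-k$ admissible kernels of rank at most $d$. To see this, split an eigenbasis into groups of size at most $d$ and share each group equally among $\lceil2\theta\rceil$ parties. Unused parties hold zero.

First take $A_0=\theta I$. Give each of $k$ further parties one feature $(y+z^{(p)}/\sqrt{m-1})/\sqrt2$, where $z^{(p)}$ is a sign vector in a fixed basis of $y^\perp$. The component of $\operatorname{soft}_\theta(A)y$ in $y^\perp$ is $\sum_pz^{(p)}/(2\sqrt{m-1})$. Lemma 3 gives $\mathcal E_d\ge k/12\gtrsim\tau$.

Next let $n'=\lfloor\frac12\min\{d,\log(\theta/\tau)\}\rfloor$. If $n'=0$, the previous bound suffices. Otherwise take
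$$S=\{\theta_0\pm4^i\tau:0\le i<n'\}\subseteq G_\tau\cap[0,2\theta].$$
It has at most $\min\{d,m/4\}$ points. The divided differences of $f_0$ between its upper and lower halves are $4^i/(4^i+4^j)$. This matrix differs from the triangular matrix $\mathbf 1\{i\ge j\}$ by entries of size at most $4^{-|i-j|}$, and hence by $O(1)$ in $\gamma_2$. The triangular matrix has $\gamma_2\asymp\log2n'$ [20]. Lemma 4, applied to $f_0$, therefore gives $\mathcal E_d+\tau\gtrsim\tau\log2n'$. Together with $\mathcal E_d\gtrsim\tau$, this proves the lower bound.

*(ii) Upper bound in $\theta$.* Write the points of $G_\tau$ as $\theta_0+i\tau$ with $i\ge0$, and $\theta_0-j\tau$ with $1\le j\le\theta/\tau$. For $f_0$, the two diagonal blocks of $\Phi$ have $\gamma_2\le2$. The cross block has entries $i/(i+j)$. These vanish for $i=0$, and otherwise equal $1-\chi(\log j-\log i)$, where $\chi(v)=e^v/(1+e^v)$.

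By [8, Thm. 3.8], for $\alpha\ge2$ the function $\chi$ agrees on $(-\infty,\alpha]$ with the Fourier transform of a function of $L^1$ norm $O(\log\alpha)$. Take $\alpha=\log(\theta/\tau)$. Each Fourier character gives a rank-one matrix with unimodular factors, so $\gamma(G_\tau)\lesssim\log\log(\theta/\tau)$. Lemma 2 and Theorem 2 give $\mathcal E_d\lesssim\tau\log\log(\theta/\tau)$.

*(iii) Upper bound in $d$.* By [10], every $1$-Lipschitz $f$ satisfies $\|f(A)-f(A')\|_{S_q}\lesssim q\|A-A'\|_{S_q}$ in the Schatten norms with $q\ge2$. On adjacent datasets, $A-A'$ has rank at most $2d$ and norm at most $1$. Taking $q=2+\log d$ shows that $f(A)y$ has sensitivity $O(\log2d)$. One Gaussian release has error $O(\tau\log2d)$. $\square$

The threshold here acts on the joint spectrum, whereas in [1] it acts on local cores. Theorem 3 therefore does not contradict the bounds there. It shows that an error $O(\tau)$, uniform in $d$ and $P$, cannot hold for all $1$-Lipschitz filters under any mechanism.

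## VII. EXTENSIONS

*a) Nonlinear models.* Our proofs use a fixed filter and one public response. Partial least squares selects its filter from the data, and sparse block-term regression is not a spectral filter. Their minimax errors are not determined here.

*b) Few features per party.* The $\log d$ upper bound in Theorem 3 uses a curator. We do not know whether noisy summed scores attain it when $\log2d\ll\log\log(\theta/\tau)$.

*c) Rounds and range.* We do not claim that $\lceil P/\tau\rceil$ rounds are necessary. For $m\tau/4<P\le\tau e^{m/4}$, Theorem 2 and Lemma 4 still hold, but we have not shown that they match for every filter.

## VIII. CONCLUSION

For linear vertical learning in the stated parameter range, the cost of party-level privacy is the operator modulus of the filter at scale $\sqrt{m\log(1/\delta)}/\varepsilon$. Perturbing the summed score attains this cost once the recurrence is chosen to suit the filter. Whether the cost is free of the dimension and the party count depends on the filter, and for spectral soft-thresholding it is not.

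## APPENDIX

*a) Proof of Lemma 3.* The argument uses Tardos's score [13], constant columns as in [14], and replication as in [15].

Suppose the expected error is below $D/36$ on every input. Clip $M$ to $[-1,1]^D$, which does not increase that error. Put $G=\lfloor L/(4\varepsilon)\rfloor\ge1$ and $n=\lceil k/G\rceil$. By Assumption 1,
$$n\le1+8c_0\sqrt{m/L}\le9\sqrt{c_0m/L}\le D/L.\tag{8}$$

Let $\mu_0=1-1/(4n)$. Draw independent column biases $\mu_l$. With probability $1/3$ each, $\mu_l$ is $-1$, is $+1$, or is $\sin\alpha$ with $\alpha$ uniform on $[-\arcsin\mu_0,\arcsin\mu_0]$. Given $\mu$, draw $n$ samples $z_j\in\{\pm1\}^D$ with independent entries of means $\mu_l$. Fill the $k$ input rows in a fixed pattern, using each sample at most $G$ times. Define
$$\phi_{jl}=\frac{z_{jl}-\mu_l}{\sqrt{1-\mu_l^2}}\ \text{ if }|\mu_l|<1,\qquad\phi_{jl}=0\ \text{ otherwise}.$$
Given $\mu$, these variables are independent and centered, have variance at most $1$, and are bounded by $\sqrt{8n}$.

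*Accuracy forces correlation.* Let $\psi_l(v)$ be the mean of $M_l$ when $\mu_l$ is set to $v$; it is a polynomial in $v$. By Cauchy–Schwarz, the expected absolute error summed over columns with $|\mu_l|=1$ is at most $D/6$. Hence $\sum_l(\psi_l(1)-\psi_l(-1))\ge3D/2$.

At bias $\pm\mu_0$, a column is constantly $\pm1$ except with probability at most $1/8$. So $|\psi_l(\pm\mu_0)-\psi_l(\pm1)|\le1/4$, and $\sum_l(\psi_l(\mu_0)-\psi_l(-\mu_0))\ge D$. Differentiating the likelihood gives
$$\frac d{d\alpha}\psi_l(\sin\alpha)=\mathbb E\Big[M_l\sum_j\phi_{jl}\ \Big|\ \mu_l=\sin\alpha\Big].$$
Integrating over $\alpha$ yields $\sum_j\mathbb E\langle M,\phi_j\rangle\ge D/(3\pi)$.

*Privacy limits correlation.* Let $M'$ be the output after $z_j$ is replaced by an independent sample with the same biases. Given $\mu$, it is independent of $\phi_j$. Bernstein's concentration inequality and (8) give $\Pr[\langle M',\phi_j\rangle>4\sqrt{DL}]\le\delta$. At most $G$ rows have changed, so group privacy gives
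$$\Pr\big[\langle M,\phi_j\rangle>4\sqrt{DL}\big]\le e^{G\varepsilon}(1+G)\delta\le\sqrt\delta/\varepsilon\le1/m.$$
Here we used $1+G\le L/(2\varepsilon)\le e^{L/4}/\varepsilon$. Consequently
$$\mathbb E\langle M,\phi_j\rangle\le4\sqrt{DL}+D\sqrt{8n}/m\le5\sqrt{DL}.$$

The two estimates imply $n\ge\sqrt{m/L}/(30\pi)$. This contradicts (8) for small $c_0$. $\square$

*b) Proof of (4).* Call $K$ a *slope matrix* for $f$ on a finite set $S$ if $f(x)-f(x')=(x-x')K(x,x')$ for all $x,x'\in S$. We show that odd reflection about an endpoint of $S$ admits a slope matrix of $\gamma_2$ norm at most $8\gamma_2(K)$.

After translations and a change of sign, the endpoint is $0$, $S\subset[0,\infty)$ and $f(0)=0$. Set $f(-x)=-f(x)$. The two diagonal blocks of the new slope matrix are copied from $K$. For $x\ge0$ and $x'>0$ in $S$, put $\eta(x)=K(x,0)$ and $\kappa(x,x')=4xx'/(x+x')^2$. Using $f(x)=x\eta(x)$ and expanding, the cross block is
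$$\frac{f(x)+f(x')}{x+x'}=\big(1-\kappa(x,x')\big)K(x,x')+\kappa(x,x')\,\frac{\eta(x)+\eta(x')}2.$$
The entries of $\kappa$ are inner products of the functions $v\mapsto2x\sqrt v\,e^{-xv}$, which have norm at most $1$ in $L^2(0,\infty)$. Thus $\gamma_2(\kappa)\le1$. Also $|\eta|\le\gamma_2(K)$. Each cross block therefore has norm at most $3\gamma_2(K)$, and adding the four blocks gives $8\gamma_2(K)$.

The grid $G_h$ starts at $0$ and has length at least $P/3$. Starting from $\Phi$, reflect three times at the current right endpoint and once at $0$. The resulting grid contains $h\mathbb Z\cap[-2P,2P]$ and has a slope matrix of norm at most $8^4\gamma(G_h)$. An optimal factorization of that matrix gives (4). $\square$
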